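# Tight Conditional Lower Bounds for Market-Segmented Two-Part Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $K$ units offers a menu of $L$ two-part tariffs in each of $M$ markets. Given $N$ samples of $n$ buyers, the seller wants to maximize empirical revenue without overselling in any sample. We ask how fast this can be done exactly for fixed $L$ and $M$. Our lower bounds assume that CNF-SAT with polynomially many clauses of unbounded width needs time $2^{(1-o(1))\nu}$ on $\nu$ variables. For $M\ge2$ we show that the optimal exponent of $n$ is exactly $2LM-1$, when factors polynomial in $N$ and in the largest individual demand are ignored. The matching algorithm is unconditional and saves a factor of $n$ over enumerating demand regions. For $LM\ge2$ we show that the optimal exponent of $K$ is exactly $LM$, when factors polynomial in $n$ and $N$ are ignored. Finally, a single tariff for a single buyer needs time $N^{2-o(1)}$ even when $K=N^{o(1)}$, which matches the best published algorithm. All three lower bounds hold for concave valuations.

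## 1 Introduction

A *two-part tariff (TPT)* charges a fixed fee for access and a constant price for each unit [Oi, 1971]. Car-sharing and cloud providers offer menus of such plans, often a different menu in each region, while serving all regions from one stock.

Balcan, Prasad, and Sandholm [2020] study how to compute these menus from samples of buyers' valuations. They give an $O(N^3K^3)$ algorithm for one tariff and an $(NK)^{O(L)}$ algorithm for $L$ tariffs, and extend both to several buyers sharing a limited supply. They prove NP-hardness when the number of markets is part of the input, and ask whether the dependence on $L$ can be improved.

In applications $L$ and $M$ are small constants, so the question that matters is the degree of the polynomial. A scheme has $2LM$ parameters, and enumerating demand regions gives exponent $2LM$ in the number of buyers. We show that with two or more markets this exponent can be lowered by one and, under a satisfiability hypothesis, no further.

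### 1.1 Problem Formulation

A menu is a list $((f_1,s_1),\dots,(f_L,s_L))$ of nonnegative fees and per-unit prices. It charges $p(q)=\min_r(f_r+qs_r)$ for $q\ge1$ units. A *scheme* gives one menu to each of $M$ markets.

There are $N$ samples, each with at most $n$ buyers. A buyer has a market and a valuation $v:\{1,\dots,D\}\to\mathbb R_{\ge0}$. She picks a tariff and a quantity maximizing $v(q)-f_r-qs_r$, or takes nothing for utility zero. Ties go to the larger quantity and then to the earlier tariff.

Here $D\le K$ bounds an individual's demand, and $K$ is the supply. Balcan et al. [2020] use $D=K$. We separate the two so that many buyers with small demands can share a large supply.

A scheme is *feasible* if at most $K$ units are bought in each sample. Its *revenue* is the total payment over all samples, which is $N$ times its empirical revenue. The problem $\mathrm{TPT}(L,M)$ asks whether some feasible scheme has revenue at least a given $\theta$. Our algorithms also compute the supremum of the feasible revenues, and schemes approaching it.

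Throughout, $L$ and $M$ are constants, and $O^*(\cdot)$ hides factors polynomial in $N$, $D$ and $\log n$. Arithmetic has unit cost, and our reductions use numbers of logarithmic length. The lower bounds rest on the following assumption.

**Hypothesis 1.** *For every $\varepsilon>0$ there is a $c$ such that satisfiability of CNF formulas with $\nu$ variables and $\nu^c$ clauses, of arbitrary width, cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.*

The bounded-width Exponential Time Hypothesis and its strong form were reported refuted in 2026, as were the 3SUM and APSP hypotheses [Alman and Vassilevska Williams, 2026; see Bringmann and Gorbachev, 2026, for an overview]. We use none of these. Hypothesis 1 is weaker than the bounded-width strong hypothesis, and to our knowledge it remains open.

Two of our reductions start from *$k$-Orthogonal Vectors ($k$-OV)*. Its input consists of vectors $\mathbf a_{j,z}\in\{0,1\}^\gamma$ for $1\le j\le k$ and $0\le z<Z$. The question is whether there are $z_1,\dots,z_k$ such that no coordinate equals 1 in all of $\mathbf a_{1,z_1},\dots,\mathbf a_{k,z_k}$.

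Hypothesis 1 rules out time $Z^{k-\varepsilon}\mathrm{poly}(\gamma)$ for every $k\ge2$ and $\varepsilon>0$ [Williams, 2005]. To see this, split the variables into $k$ equal groups, and map each partial assignment to the indicator vector of the clauses that it does not satisfy.

### 1.2 Summary of the Contributions of this Paper

The table lists the exponents we prove. The lower bounds assume Hypothesis 1, and the upper bounds are unconditional.

| Setting | Exponent of | Polynomial factors allowed in | Lower bound | Upper bound |
|---|---|---|---|---|
| $M\ge2$ | $n$ | $N,D$ | $2LM-1$ (Thm. 1) | $2LM-1$ (Thm. 5) |
| $M=1$, $L\ge2$ | $n$ | $N,D$ | $2L-1$ (Thm. 1) | $2L$ (Thm. 5) |
| $L=M=1$ | $n$ | $N,D$ | $2$ (Thm. 3) | $2$ (Thm. 5) |
| $LM\ge2$, $D=K$ | $K$ | $n,N$ | $LM$ (Thm. 2) | $LM$ (Thm. 4) |

The first row is our main result. For instance, two markets with one tariff each have exponent exactly 3. Theorem 3 also gives a quadratic bound in $N$ for a single buyer.

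Section 2 proves the lower bounds. Section 3 gives the algorithms. The main one uses the fact that, although a market has about $n^{2L}$ demand regions, the set of menus that fit a given supply has only about $n^{2L-1}$ corners.

### 1.3 Additional Related Research

Balcan, Sandholm, and Vitercik [2018] bound the sample complexity of TPT schemes. Balcan, Seiler, and Sharma [2022] enumerate demand regions in output-sensitive time, and improve the single-tariff bound to $O(N^2K+NK\log NK)$. They also give a reduction from element uniqueness, which yields a near-linear lower bound for algebraic decision trees. Balcan and Beyhaghi [2023] obtain approximately optimal menus by discretization.

Chawla et al. [2022] prove NP-hardness for pricing an unbounded number of ordered items. Munteanu, Omlor, and Phillips [2026] give conditional lower bounds for the geometrically related problem of linear classification. We know of no published lower bound that determines a polynomial exponent for TPTs.

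Several of our tools are borrowed:

- Capped additive buyers are the private-demand buyers of Devanur, Haghpanah, and Psomas [2017], and equal-revenue distributions are a standard device.
- Theorem 2 follows the pattern of the dominating set reduction of Pătraşcu and Williams [2010].
- Lemma 2 adapts the inversion formula for the finite Radon transform [Matúš and Flusser, 1993].
- Lemma 4 is a form of the cone decompositions of Varchenko and Gelfand [1987] and Lawrence [1991].
- Lemma 5 uses the duality between price regions and lattice polytopes developed by Baldwin and Klemperer [2019].

## 2 Lower Bounds for Optimal TPT Structures

Since fees and per-unit prices are nonnegative, every menu has $p$ nondecreasing and

$$p(x)\ge (x/q)\,p(q)\qquad\text{for }1\le x\le q. \tag{1}$$

A *capped buyer* with cap $q$ and threshold $t>0$ has the concave valuation $v(x)=t\min(x,q)/q$.

Let $F$ be a nonincreasing, nonnegative, integer-valued function on the integers of $[y_0,y_1]$, where $y_0\ge1$. The *ladder* with cap $q$ and profile $F$ is the collection of capped buyers, with cap $q$ and integer thresholds in $[y_0,y_1]$, in which exactly $F(y)$ thresholds are at least $y$. It has $F(y_0)$ buyers.

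**Lemma 1.** *If $p(q)>y_1$, nobody in the ladder buys. Otherwise exactly $F(y)$ of its members buy, where $y=\max(y_0,\lceil p(q)\rceil)$. Each pays $p(q)$ and takes at least $q$ units, and exactly $q$ if all per-unit prices are positive.*

*Proof.* By (1), a capped buyer's utility for $x\le q$ units is at most $(x/q)(t-p(q))$. For $x\ge q$ it is $t-p(x)\le t-p(q)$. So she buys if and only if $t\ge p(q)$. In that case $q$ is optimal, and she takes more only at the same total price. ∎

### 2.1 A Lower Bound in the Number of Buyers

With $L$ tariffs the seller can vary $2L$ prices independently, so there are $2LM$ prices in all. We let all but one of them select a vector, and let each sample check one coordinate through its supply constraint. Demand must fall as prices rise, and the last price is used to cancel that trend.

**Theorem 1.** *Let $LM\ge2$ and $\varepsilon>0$. Under Hypothesis 1, $\mathrm{TPT}(L,M)$ cannot be solved in time $n^{2LM-1-\varepsilon}\mathrm{poly}(N)$, even if $D=2L$, $K=O(n)$, and all buyers are capped.*

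*Proof.* Let $J=2LM$ and $k=J-1$, and take an instance of $k$-OV. Number the pairs (market, quantity) in $\{1,\dots,M\}\times\{1,\dots,2L\}$ as $(m_j,q_j)$ for $j=1,\dots,J$. Put

$$\Delta=kZ,\qquad Y=13L^2\Delta,\qquad \ell_j=Y+3\Delta(4Lq_j-q_j^2),\qquad P=(2L)!.$$

All ladders for $j$ lie in market $m_j$ and have cap $q_j$. Their thresholds are $\ell_j+x$ for integers $|x|\le\Delta$, and these lie in $[Y,2Y]$. We write their profiles as functions of $x$.

For a coordinate $c$ and $j\le k$, let $w_{c,j}(x)$ be entry $c$ of $\mathbf a_{j,\,x\bmod Z}$. Let $w_{c,J}=0$. Sample $c$ contains one ladder for each $j$, with profile

$$F_{c,j}(x)=\frac{P}{q_j}\bigl(k(\Delta-x)+w_{c,j}(x)\bigr).$$

This is a valid profile, and it drops by at most $PJ$ per step. The supply is $K=P(kJ\Delta+k-1)$.

We next add buyers who shape the revenue. Put

$$\beta=4JY,\qquad C=32\gamma PJ^2Y^2,\qquad G_j(x)=\Bigl\lfloor\frac{C}{\ell_j+x}\Bigr\rfloor-\beta.$$

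At each step $G_j$ drops by at least $C/(4Y^2)-1\ge\gamma PJ$. Also $G_j(\Delta)\ge C/(2Y)-1-\beta\ge\gamma P\ge\sum_cF_{c,j}(\Delta)$. Hence $G_j-\sum_cF_{c,j}$ is a valid profile.

Add the ladders with these profiles. They contain at most $JC/Y=O(\gamma Z)$ buyers, whom we pack into $O(\gamma)$ further samples of at most $K/(2L)$ buyers each. These samples never oversell. Over all samples, the buyers for $j$ now form one ladder with profile $G_j$.

We have $n,K=\Theta(Z)$ and $N=O(\gamma)$, and the instance is built in time $O(\gamma Z)$. The target is

$$\theta=JC-\beta\sum_j\ell_j-2JY.$$

*Suppose $z_1,\dots,z_k$ is a solution.* Set $x_j=z_j$ for $j\le k$ and $x_J=-\sum_{j\le k}z_j$, and let $y_j=\ell_j+x_j$. Within a market, the numbers $\ell_j$ have first differences at least $3\Delta$ and second differences $-6\Delta$. So the $y_j$ form an increasing concave sequence in the quantity.

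Let tariff $r$ be the line through the terms at quantities $2r-1$ and $2r$. Its slope lies in $(0,Y]$. By concavity its value at 1 is at least $Y$, so its fee is nonnegative. Concavity also shows that the resulting menu charges $y_j$ for $q_j$ units.

Since $\sum_jx_j=0$, the demand in sample $c$ is $P(kJ\Delta+\sum_jw_{c,j}(x_j))\le K$. The revenue is

$$\sum_jy_jG_j(x_j)\ge\sum_j(C-y_j-\beta y_j)\ge\theta.$$

*Suppose a feasible scheme has revenue at least $\theta$.* Each $j$ contributes at most $C$, and $(J-1)C<\theta$. So for every $j$ the price of $q_j$ units in market $m_j$ is at most $\ell_j+\Delta$. Let $x_j\ge-\Delta$ be the least integer such that this price is at most $\ell_j+x_j$.

By Lemma 1, feasibility in sample $c$ gives

$$\sum_jw_{c,j}(x_j)\le k-1+k\sum_jx_j. \tag{2}$$

The left side is nonnegative, so $\sum_jx_j\ge0$. The revenue is at most

$$\sum_j(\ell_j+x_j)G_j(x_j)\le \theta+2JY-\beta\sum_jx_j.$$

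As $\beta>2JY$, this forces $\sum_jx_j=0$. Now (2) says that the indices $x_j\bmod Z$, for $j\le k$, solve the $k$-OV instance.

The assumed algorithm would therefore solve $k$-OV in time $Z^{k-\varepsilon}\mathrm{poly}(\gamma)$, where we may assume $\varepsilon\le1$. ∎

**Remark.** Extending the valuations as constants up to $K$ gives the model with $D=K$. The proof is unchanged, because the scheme built from a solution has positive per-unit prices. Writing out the instance now takes time $O(\gamma Z^2)$, which is still affordable since $k\ge3$. In that model Hypothesis 1 thus excludes time $(n+K)^{2LM-1-\varepsilon}\mathrm{poly}(N)$.

### 2.2 A Lower Bound in the Number of Units

When buyers are few and demands are large, each tariff can select one of many quantities.

**Theorem 2.** *Let $k=LM\ge2$ and $\varepsilon>0$. Under Hypothesis 1, $\mathrm{TPT}(L,M)$ cannot be solved in time $K^{k-\varepsilon}\mathrm{poly}(N)$, even if $D=K$, $n=k$, and valuations are nondecreasing and concave. The same holds for finding a feasible scheme with at least a $1-\frac1{2k}$ fraction of the optimal revenue.*

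*Proof.* Take an instance of $k$-OV, and identify its lists $j$ with the pairs $(m,r)$ of a market and a tariff index. Put

$$Q_0=kLZ,\qquad K=kQ_0-1,\qquad Q=K+1,\qquad \Phi=4kQ^2,$$

and let $g(x)=\Phi+2Qx-x^2$. For $j=(m,r)$, associate the index $z$ with the quantity $x_{j,z}=Q_0+(r-1)Z+z$. These quantities form the *window* of $j$.

Buyers of type $j$ belong to market $m$. We specify their valuations on the window. Below the window a valuation is proportional to the quantity, and above the window it is constant.

- The *anchor* of type $j$ has $v=g$ on the window. We create $A=4k\gamma$ copies of each anchor, each alone in a sample.
- For each coordinate $c$ there is a sample with one buyer of each type $j$. She has $v(x_{j,z})=g(x_{j,z})-1+\mathbf a_{j,z}[c]$.

On $[0,K]$, the function $g$ has first differences at least 3 and second differences $-2$, and $g(0)=\Phi$. It follows that all valuations are nondecreasing and concave. They are at most $g$, strictly so outside their windows. We have $K=O(Z)$ and $N=O(\gamma)$.

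Suppose $z_1,\dots,z_k$ is a solution. For each $j$, offer the tangent to $g$ at $x_{j,z_j}$. It has a positive fee and slope, and charges $g(x)+(x-x_{j,z_j})^2$. A buyer of type $j$ then buys if and only if $v(x_{j,z_j})=g(x_{j,z_j})$, and in that case she takes $x_{j,z_j}$ units.

So at most $k-1$ buyers purchase in sample $c$, and they take at most $(k-1)(Q_0+LZ)\le K$ units. All anchors buy, so the revenue is at least $kA\Phi$.

Conversely, suppose all anchors buy under some feasible scheme. By (1) and monotonicity of $p$, each $j$ has an index $z_j$ with $p(x_{j,z_j})\le g(x_{j,z_j})$ in its market. If some coordinate $c$ were 1 in all the vectors $\mathbf a_{j,z_j}$, then all $k$ buyers of sample $c$ would purchase. By (1) and the tie rule, each would take at least $Q_0$ units, exceeding the supply. Hence the $z_j$ form a solution.

If there is no solution, then under every feasible scheme some anchor type buys nothing. Each payment is at most $\Phi+Q^2$, so the revenue is at most

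$$\bigl((k-1)A+k\gamma\bigr)\Phi\Bigl(1+\frac1{4k}\Bigr)<\Bigl(k-\frac12\Bigr)A\Phi. \qquad ∎$$

### 2.3 A Lower Bound for a Single TPT

For one tariff and one buyer there is no supply constraint to exploit, so the revenue itself must evaluate the formula. A ladder with cap $q$ responds only to $f+qs$. We therefore write the number of violated clauses as a sum of functions of these linear forms.

Take a formula with $\nu$ variables and $\gamma\ge1$ clauses of width at most $\kappa=\lceil\log_2^2\nu\rceil$. Let $\lambda=\lceil\log_2\nu\rceil$, and split the variables into $t=\lceil\nu/(2\lambda)\rceil$ blocks of size at most $2\lambda$. For large $\nu$, the prime number theorem gives distinct primes $\pi_1,\dots,\pi_t\in(2^\lambda,2^{\lambda+1}]$. Put

$$B=\prod_i\pi_i=2^{(1/2+o(1))\nu},\qquad D=2^{(\lambda+1)\kappa}=2^{O(\log^3\nu)}.$$

Call $(a,b)\in\mathbb Z^2$ *valid* if no $\pi_i$ divides $a$. For each $i$, fix a surjection from $(\mathbb Z_{\pi_i}\setminus\{0\})\times\mathbb Z_{\pi_i}$ onto the assignments of block $i$. A valid pair then encodes an assignment. By the Chinese remainder theorem, every assignment is encoded by a valid pair in $[0,B)^2$.

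**Lemma 2.** *In time $B\cdot\mathrm{poly}(\nu,\gamma,D)$ one can tabulate $B$-periodic functions $w_1,\dots,w_D:\mathbb Z\to\mathbb Q$, bounded in absolute value by $W=3\gamma D^2$, with the following property. The sum $\Psi(a,b)=\sum_qw_q(a+qb)$ is $0$ if $(a,b)$ is valid and encodes a satisfying assignment, and is at most $-1$ otherwise.*

*Proof.* For a prime $\pi$ and $a\not\equiv0\pmod\pi$,

$$\sum_{q\in\mathbb Z_\pi}\bigl(\mathbf 1[a+qb\equiv a'+qb']-\mathbf 1[a+qb\equiv qb']\bigr)=\pi\cdot\mathbf 1[(a,b)\equiv(a',b')]. \tag{3}$$

Indeed, if $b\not\equiv b'$, each of the two congruences has exactly one solution $q$. If $b\equiv b'$, the first holds exactly when $a\equiv a'$, and the second never holds.

Let clause $c$ meet the set of blocks $I$, and let $P=\prod_{i\in I}\pi_i\le D$. Let $V_c$ be the set of pairs $(a',b')$ modulo $P$ that encode assignments of these blocks violating $c$. For $q\le P$ define

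$$h_{c,q}(y)=\frac1P\sum_{(a',b')\in V_c}\ \prod_{i\in I}\bigl(\mathbf 1[y\equiv a'+qb'\ (\mathrm{mod}\ \pi_i)]-\mathbf 1[y\equiv qb'\ (\mathrm{mod}\ \pi_i)]\bigr),$$

and let $h_{c,q}=0$ for $q>P$. Then $|h_{c,q}|\le D$.

By the Chinese remainder theorem, the sum over $q\le P$ of each product factors over the primes. So by (3), for valid $(a,b)$, the sum $\sum_qh_{c,q}(a+qb)$ is the indicator that $c$ is violated. Now set

$$w_q(y)=-\sum_ch_{c,q}(y)-(\gamma D^2+1)\,\mathbf 1\bigl[q\in\{\pi_1,\dots,\pi_t\}\text{ and }q\mid y\bigr].$$

Since $q\mid a+qb$ exactly when $q\mid a$, the last term contributes only on invalid pairs. There it outweighs the other terms by at least 1. ∎

**Theorem 3.** *Let $\varepsilon>0$. Under Hypothesis 1, $\mathrm{TPT}(1,1)$ with one capped buyer per sample and $D=K$ cannot be solved in time $N^{2-\varepsilon}\mathrm{poly}(K)$. With a single sample, it cannot be solved in time $n^{2-\varepsilon}\mathrm{poly}(D)$.*

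*Proof.* Start from a formula with $\gamma\le\nu^c$ clauses, and reduce its width as Schuler [2005] does. While some clause has more than $\kappa$ literals, branch: either keep only its first $\kappa$ literals, or set those literals to false. A path has at most $\gamma$ steps of the first kind and $\nu/\kappa$ of the second. We obtain at most $(\gamma+\nu+1)^{\nu/\kappa}=2^{o(\nu)}$ formulas of width at most $\kappa$. One of them is satisfiable if and only if the original is.

Apply Lemma 2 to each of these, and put

$$Y=(D+2)B,\qquad T=8DY,\qquad C=32DTWY,\qquad\theta=DC-T/4.$$

For each $q\le D$, create a ladder on $[Y,2Y]$ with cap $q$ and profile

$$F_q(y)=\bigl\lfloor(C+Tw_q(y))/y\bigr\rfloor.$$

The profile is nonincreasing because $C\ge4TWY$, and it is at least $C/(4Y)$. There are $B\cdot\mathrm{poly}(\gamma,D)=2^{(1/2+o(1))\nu}$ buyers in all. Put each in her own sample with $K=D$, or put all of them in one sample with $K=nD$. Either way, every tariff is feasible.

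If $(a,b)\in[0,B)^2$ encodes a satisfying assignment, offer the tariff $(Y+a,b)$. All its prices lie in $[Y,2Y]$, and $B$ divides $Y$. Its revenue is therefore at least $DC+T\Psi(a,b)-2DY=\theta$.

Conversely, suppose a tariff earns at least $\theta$. Each ladder pays at most $C+TW$, and $(D-1)(C+TW)<\theta$, so $p(q)\le2Y$ for all $q$. Let $y_q=\max(Y,\lceil p(q)\rceil)$ and $e_q=y_q-p(q)\ge0$. Then

$$\theta\le\sum_qp(q)F_q(y_q)\le DC+T\sum_qw_q(y_q)-\frac{C}{4Y}\sum_qe_q. \tag{4}$$

This gives $\sum_qe_q\le 8YDTW/C=1/4$. Since $p$ is affine, the second differences of $(y_q)$ equal those of $(e_q)$. They are integers of absolute value at most $1/2$, so they vanish.

Thus $y_q=a+qb$ for some integers $a,b$, and (4) gives $\Psi(a,b)\ge-1/4$. By Lemma 2 the formula is satisfiable.

Either assumed algorithm, with $\varepsilon\le1$, would thus decide satisfiability in time $2^{(1-\varepsilon/2+o(1))\nu}$ for every $c$. ∎

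The single-buyer instances have $K=N^{o(1)}$. So under Hypothesis 1, the quadratic dependence on $N$ achieved by Balcan, Seiler, and Sharma [2022] is optimal.

## 3 Matching Algorithms for Market Segmentation

In this section valuations are arbitrary. Let $d=2L$, and view a menu as a point $x\in[0,H]^d$, where $H$ exceeds every value. Lowering a larger parameter to $H$ changes nobody's choice.

An *option* $o$ is a pair $(r,q)$ or the empty purchase. Its price is $\alpha_o\cdot x$. Here $\alpha_{(r,q)}\in\mathbb Z^d$ has entries $1$ and $q$ in the positions of $f_r$ and $s_r$, and the empty purchase has $\alpha_o=0$. The quantity of $o$ is $\alpha_o\cdot u$, where $u$ is the indicator vector of the per-unit positions.

### 3.1 Candidate Menus

Feasibility can require strict inequalities, so the optimal revenue need not be attained. We therefore allow coordinates of the form $a+b\eta$, where $\eta>0$ is a symbol standing for a sufficiently small real number.

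**Lemma 3.** *For each market, one can compute in time $O^*(n^d)$ a list of candidate menus, with their revenues and their demands in every sample, such that the following holds. For every real menu, some candidate induces the same choices and earns at least as much.*

*Proof.* The menus inducing given choices are the solutions of a system of weak and strict inequalities between utilities. Tighten each strict inequality to a weak one with margin $\eta$. This gives a polytope that contains the given menu. Revenue is linear on it, so it is maximized at a vertex.

It therefore suffices to list the vertices, within the box, of an arrangement of $O^*(n)$ hyperplanes. These are the buyers' indifference hyperplanes, their translates by $\pm\eta$, and the facets of the box.

Every vertex lies on one of the $O^*(n^{d-1})$ lines cut out by $d-1$ hyperplanes. Sort the vertices on each line and sweep through them. A buyer's choice changes only on reaching or leaving one of her own hyperplanes. So the demands and the coefficients of the revenue can be maintained in time $O^*(n)$ per line. ∎

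It now suffices to find the best feasible tuple of candidates, one for each market. If its revenue is $a+b\eta$, then $a$ is the supremum of the feasible revenues. A target $\theta$ is attainable if and only if $a+b\eta\ge\theta$ for all small $\eta$.

**Theorem 4.** *For $LM\ge2$, $\mathrm{TPT}(L,M)$ can be solved in time $D^{LM}(nN)^{O(LM)}$.*

*Proof.* The quantity a buyer prefers under a tariff depends only on its per-unit price, and changes at fewer than $D$ prices. These breakpoints split $[0,H]$ into $O(nND)$ points and open intervals. We find the pieces, and each buyer's preferred quantity on each, in time $D^2\mathrm{poly}(nN)$.

Fix one piece for each per-unit price in a market. Each buyer then has only $L+1$ options that she might choose. The argument of Lemma 3, with the constraints of the pieces added, yields $(nN)^{O(L)}$ candidates. So each market has $D^L(nN)^{O(L)}$ candidates in total, and we try all tuples. ∎

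### 3.2 Saving a Factor of $n$

Once candidates for the first $M-1$ markets are fixed, there are residual supplies $K_1,\dots,K_N$. Call a candidate for the last market *admissible* if its demand in each sample $i$ is at most $K_i$. We will find the best admissible candidate in time $O^*(n^{d-1})$. From now on, all buyers are those of the last market.

**A simple arrangement.** We perturb in two stages, in the manner of Edelsbrunner and Mücke [1990].

1. Add a separate number $\epsilon_{b,o}>0$ to buyer $b$'s value for each option $o$, including the empty one. Options favored by the tie rule receive larger numbers.
2. For each buyer and each pair of her options, take the indifference hyperplane for the perturbed values, and shift it by a small amount of its own. Likewise shift each facet of the box outward.

The parameters are chosen in sequence: first $\eta$, then the $\epsilon_{b,o}$, then the shifts. Each is sufficiently small given its predecessors. The algorithm handles them symbolically, and each comparison involves only $O(1)$ of them.

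Call the resulting arrangement $\mathcal A$. Every hyperplane has its own shift, so hyperplanes with a common point have independent normals. Hence each vertex lies on exactly $d$ hyperplanes and touches $2^d$ cells. No candidate lies on a hyperplane.

A cell determines the outcome of each of a buyer's pairwise comparisons. Her *simulated choice* in the cell is the option that wins the most comparisons, with ties broken in a fixed order. In a cell containing a candidate, the comparisons agree with her true preferences, so this is her true choice at that candidate.

Let $\varphi$ be the indicator of the cells inside the box whose simulated demand is at most $K_i$ in every sample $i$. Then a candidate is admissible exactly when $\varphi=1$ on its cell.

**A signed sum of cones.** Order $\mathbb R^d$ lexicographically. The hyperplanes through a vertex $y$ form $2^d$ open cones. In exactly one of them, $O_y$, all edges point upward. For a function $\psi$ on cells, define

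$$\partial_y\psi=\sum_{\sigma}(-1)^{e(\sigma)}\psi(\sigma).$$

The sum runs over the $2^d$ cells at $y$, and $e(\sigma)$ counts the hyperplanes through $y$ that separate $\sigma$ from $O_y$. If crossing one particular hyperplane through $y$ never changes $\psi$ among these cells, then $\partial_y\psi=0$.

**Lemma 4.** *On every cell, $\varphi=\sum_y(\partial_y\varphi)\,\mathbf 1_{O_y}$.*

*Proof.* We have $\partial_y\mathbf 1_{O_y}=1$. For $y'\ne y$ we have $\partial_y\mathbf 1_{O_{y'}}=0$, because some hyperplane through $y$ misses $y'$. So the difference $\psi$ of the two sides satisfies $\partial_y\psi=0$ at every vertex.

A cell on which $\psi\neq0$ is bounded or lies in some $O_y$. In both cases its closure has a lowest point, which is a vertex. Suppose such cells exist, and choose one whose lowest point $y$ is lowest. It is the cell at $y$ inside $O_y$. The other cells at $y$ reach below $y$, so $\psi$ vanishes on them. Then $\partial_y\psi\ne0$, a contradiction. ∎

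**Few vertices contribute.** Only $O^*(n^{d-1})$ vertices lie on a facet hyperplane of the box. Consider any other vertex $y$. Let $y^\circ$ be the point where its $d$ hyperplanes meet when the second-stage shifts are removed. Call an option *best* if it maximizes the buyer's perturbed utility at $y^\circ$.

The shifts are smaller than any nonzero utility gap at $y^\circ$. So in each cell at $y$, best options beat all other options and win strictly more comparisons than they do. Two facts follow:

- The simulated choice in each cell at $y$ is a best option.
- It does not depend on any comparison between two options that are not best.

Each hyperplane through $y$ compares two options that are tied at $y^\circ$. Call $y$ *active* if, for each of its $d$ hyperplanes, both options are best. If $y$ is not active, then $\partial_y\varphi=0$ by the second fact.

For active $y$, let $I(y)$ be the set of samples that contain the owners of its hyperplanes, so $|I(y)|\le d$. Let $\tau(y)$ be the total simulated demand of these samples in the cell at $y$ inside $O_y$.

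Suppose $\partial_y\varphi\ne0$. Then for each $i\in I(y)$, the constraint of sample $i$ holds in some cell at $y$ and fails in another. Otherwise $\varphi$ would be unaffected, near $y$, by crossing a hyperplane of that sample. At most $d$ buyers change their choices around $y$, each by at most $D$ units. Hence

$$\Bigl|\tau(y)-\sum_{i\in I(y)}K_i\Bigr|\le dD. \tag{5}$$

**Lemma 5.** *For every $I$ and $\tau$, there are $O^*(n^{d-1})$ active vertices $y$ with $I(y)=I$ and $\tau(y)=\tau$.*

*Proof.* Consider the total perturbed utility of the at most $dn$ buyers in the samples of $I$:

$$U(x)=\sum_b\max_o\bigl(v_b(o)+\epsilon_{b,o}-\alpha_o\cdot x\bigr).$$

This function is convex. For a vertex $y$ as in the statement, the negated subdifferential of $U$ at $y^\circ$ is

$$R(y^\circ)=\sum_b\mathrm{conv}\{\alpha_o: o\text{ is best for }b\}\subseteq[0,dnD]^d.$$

This is a lattice polytope. It contains segments parallel to the $d$ independent normals at $y$, so its volume is at least $1/d!$. Distinct points $y^\circ$ give polytopes with disjoint interiors, since an interior subgradient of a convex function belongs to only one point.

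A buyer with $t_b+1$ best options imposes $t_b$ equations on $y^\circ$. Each equation has a parameter $\epsilon_{b,o}$ that occurs in no other, so all their normals are linearly independent. Hence $\sum_bt_b\le d$. In particular, only $O(1)$ hyperplanes compare two best options, so only $O(1)$ of our vertices share the point $y^\circ$.

The same bound shows that $u\cdot g$ varies by at most $dD$ over $g\in R(y^\circ)$. Simulated choices are best options, so $u\cdot g=\tau$ for some $g\in R(y^\circ)$. All our polytopes therefore lie in

$$\{g\in[0,dnD]^d:\ |u\cdot g-\tau|\le dD\}.$$

This set has volume at most $2dD(dnD)^{d-1}$. So there are at most $d!\cdot2dD(dnD)^{d-1}$ points $y^\circ$. ∎

**Theorem 5.** *$\mathrm{TPT}(L,M)$ can be solved in time $O^*(n^{2LM-1})$ if $M\ge2$, and in time $O^*(n^{2L})$ if $M=1$.*

*Proof.* For $M=1$, scan the list from Lemma 3. For $M\ge2$, preprocess the last market as follows.

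1. For every vertex $y$ of $\mathcal A$, store the simulated demands in the cell at $y$ inside $O_y$. These are found by sweeping along lines as in Lemma 3, treating separately the at most $d$ owners of the hyperplanes through $y$.
2. List the vertices on facet hyperplanes of the box, and group the active vertices by $(I(y),\tau(y))$.
3. Rank the candidates by revenue. The hyperplanes have only $O(D^2)$ distinct normals. For each independent $d$-tuple of normals, map every candidate to its $d$ inner products with them and its rank. Build an orthogonal range counting structure on these points [Bentley, 1980].

This takes time $O^*(n^d)$. Afterwards we can count, in time $O^*(1)$, the candidates in any cone $O_y$ whose rank is at least a given $\rho$. For given residual supplies we can also evaluate $\partial_y\varphi$ in time $O^*(1)$, from the stored demands and the choices of at most $d$ buyers.

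Given $K_1,\dots,K_N$, Lemma 4 shows that the number of admissible candidates of rank at least $\rho$ is

$$\sum_y(\partial_y\varphi)\cdot\#\{\text{candidates in }O_y\text{ of rank at least }\rho\}.$$

We need only sum over the vertices on facet hyperplanes and the groups that satisfy (5). There are $O(N^dD)$ such groups, so by Lemma 5 the sum takes time $O^*(n^{d-1})$. Binary search on $\rho$ finds the best admissible candidate, or shows that there is none.

We make one such search for each of the $O^*(n^{d(M-1)})$ tuples of candidates for the other markets. The total time is $O^*(n^d+n^{d(M-1)}n^{d-1})=O^*(n^{2LM-1})$. ∎

## 4 Conclusions and Future Research

Under Hypothesis 1, exact empirical revenue maximization has exponent $2LM-1$ in the number of buyers whenever $M\ge2$. It has exponent $LM$ in the number of units whenever $LM\ge2$, and exponent 2 in the number of samples for one tariff and one buyer. Thus, with several buyers and limited supply, the exponential dependence on $L$ that Balcan et al. [2020] asked about cannot be removed, even within one market.

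Some cases remain unsettled. For one market and $L\ge2$, we only locate the exponent of $n$ between $2L-1$ and $2L$. Theorems 1 and 2 rely on the supply constraint, so they do not determine the exponent for a single buyer facing several tariffs. Finally, our exponents for $n$ and $K$ are each optimal separately. What is the best trade-off when both are large?

## References

[Alman and Vassilevska Williams, 2026] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[Balcan and Beyhaghi, 2023] M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700.

[Balcan et al., 2018] M.-F. Balcan, T. Sandholm, and E. Vitercik. A general theory of sample complexity for multi-item profit maximization. In *EC*.

[Balcan et al., 2020] M.-F. Balcan, S. Prasad, and T. Sandholm. Efficient algorithms for learning revenue-maximizing two-part tariffs. In *IJCAI*, pages 332–338.

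[Balcan et al., 2022] M.-F. Balcan, C. Seiler, and D. Sharma. Accelerating ERM for data-driven algorithm design using output-sensitive techniques. arXiv:2204.03569.

[Baldwin and Klemperer, 2019] E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87(3).

[Bentley, 1980] J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4).

[Bringmann and Gorbachev, 2026] K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

[Chawla et al., 2022] S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos. Pricing ordered items. In *STOC*. arXiv:2106.04704.

[Devanur et al., 2017] N. R. Devanur, N. Haghpanah, and C.-A. Psomas. Optimal multi-unit mechanisms with private demands. In *EC*.

[Edelsbrunner and Mücke, 1990] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Transactions on Graphics*, 9(1).

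[Lawrence, 1991] J. Lawrence. Polytope volume computation. *Mathematics of Computation*, 57.

[Matúš and Flusser, 1993] F. Matúš and J. Flusser. Image representations via a finite Radon transform. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(10).

[Munteanu et al., 2026] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061.

[Oi, 1971] W. Y. Oi. A Disneyland dilemma: Two-part tariffs for a Mickey Mouse monopoly. *Quarterly Journal of Economics*, 85(1).

[Pătraşcu and Williams, 2010] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*.

[Schuler, 2005] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54(1).

[Varchenko and Gelfand, 1987] A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21(4).

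[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348.
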